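\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Ctwo}{\ensuremath{\mathrm{C}^2}}
\newcommand{\SR}{\ensuremath{\mathcal{SROIQ}b_s}}
\newcommand{\GN}{\ensuremath{\mathrm{GNFO}}}
\newcommand{\TG}{\ensuremath{\mathrm{TGF}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Exp}[1]{\textsc{#1ExpTime}}
\newcommand{\p}[1]{\mathtt{#1}}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}
\title{One Domain, Many Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Complexity of Mixing Counting and Guarded Standpoints}
\institute{}
\maketitle

\begin{abstract}
Sentential standpoints can be added, at no cost in complexity, to the counting
logics \Ctwo{} and \SR{} and to the guarded logics \GN{} and \TG. For the
counting logics, the same is known of monodic standpoints. These results assume
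that all knowledge sources are written in the same logic.

We drop this assumption. Each standpoint symbol is assigned one of the four
logics, and each modality refers to standpoints of a single logic.
Satisfiability stays decidable, but standpoints no longer come for free. In the
sentential case it is \Exp{N2}-complete for every mixture of two or more logics.
In the monodic case it is complete for \Exp{3} (\Ctwo{} with \GN), \Exp{N3}
(\Ctwo{} with \TG), \Exp{4} (\SR{} with \GN) and \Exp{N4} (\SR{} with \TG).

These four lower bounds need only two precisifications, four variables and at
most four concept inclusions between the sources. They rule out every
polynomial-time translation into the participating logics, and they show that
two \Exp{N} logics can combine into an \Exp{N3}-complete one. All bounds also
hold for finite satisfiability.
\end{abstract}

\section{Introduction}

Knowledge sources that were built independently tend to disagree. Standpoint
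logic keeps such sources side by side, using modalities $\Box_{\st s}$
(``unequivocally, according to $\st s$'') and $\Diamond_{\st s}$ (``conceivably,
according to $\st s$''). G\'omez \'Alvarez, Rudolph and Strass~\cite{GRS22}
showed that \emph{sentential} modalities, which apply only to closed formulas,
can be translated away in polynomial time. They obtained this for the
two-variable counting fragment \Ctwo, the guarded negation fragment \GN, the
triguarded fragment \TG, and the description logic \SR{} behind OWL~2~DL. For
\Ctwo{} and \SR, complexity is also preserved by \emph{monodic} modalities,
which allow one free variable and can thus align concepts across
standpoints~\cite{GR25}.

Each of these results fixes one base logic for all sources. Independent sources,
however, also differ in the language they are written in.

\begin{example}\label{ex:water}
A regulator $\st R$ keeps an OWL ontology, according to which all gauging
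stations are run by an agency $a$ that runs at most two things~(W1). A team of
hydrologists $\st H$ uses guarded rules with a ternary predicate. Each station
is checked by some station under some protocol~(W2). Nothing checks itself, and
whatever performs a check is certified~(W3). Finally, the regulator recognises
all of the hydrologists' stations~(W4).
{\small
\begin{align}
&\Box_{\st R}\big[\,\p{Station}\sqsubseteq\exists\p{runBy}.\{a\}\ \wedge\
 \{a\}\sqsubseteq{\leq}2\,\p{runBy}^-.\top\,\big]\ \wedge\
 \Diamond_{\st R}[\top\sqsubseteq\top]\tag{W1}\\
&\Box_{\st H}\,\forall x\big(\p{Station}(x)\to
 \exists yz\,(\p{checks}(y,x,z)\wedge\p{Station}(y))\big)\tag{W2}\\
&\Box_{\st H}\big[\,\neg\exists xz\,\p{checks}(x,x,z)\ \wedge\
 \forall xyz\,(\p{checks}(y,x,z)\to\p{Certified}(y))\,\big]\tag{W3}\\
&\Box_{\st H}\,\forall x\big(\p{Station}(x)\to
 \Box_{\st R}\,\p{Station}(x)\big)\tag{W4}
\end{align}}%
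With at most two stations, each must check the other. Hence we can infer
$\Box_{\st H}\forall x(\p{Station}(x)\to\p{Certified}(x))$, which neither source
yields alone.
\end{example}

Merging such sources leads outside the decidable fragments, since guarded
formulas with functionality statements are undecidable~\cite{Gra99}. Standpoints
keep the two languages apart, and one may hope that reasoning then costs no more
than in the harder of the two. In this paper, we show that decidability is
indeed retained, but that the cost can rise by two exponentials.
Table~\ref{tab:main} gives the exact complexities.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
Logics in the mixture & \GN, but not \TG & \TG\\
\midrule
\Ctwo, but not \SR & \Exp{3} & \Exp{N3}\\
\SR & \Exp{4} & \Exp{N4}\\
\bottomrule
\end{tabular}
\medskip
\caption{Completeness results for (finite) satisfiability of monodic sentences
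that mix at least one counting logic with at least one guarded logic. Each of
the four logics is in \Exp{N2} on its own.}\label{tab:main}
\end{table}

The reason is already visible in Example~\ref{ex:water}. A guarded source can
demand many elements of a concept, but it cannot prevent duplicates among its
unnamed elements. A counting source can cap the size of the concept. When the
cap equals the demand, duplicates are impossible, and the guarded source can use
the elements as memory addresses. This lets it demand exponentially more
elements of the next concept. The process stops only when the counting source
can no longer express a large enough cap.

We define the mixed logic and reduce its satisfiability problem to a question
about cardinalities (Section~\ref{sec:logic}). We then determine how large a cap
can be, and derive the upper bounds (Section~\ref{sec:upper}) and matching lower
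bounds (Section~\ref{sec:lower}). This settles all mixtures in the sentential
case, and all but one in the monodic case: for \GN{} with \TG{} and no counting
logic, we only locate the problem between \Exp{N2} and \Exp{N3}.
Section~\ref{sec:example} returns to the example.

\section{Mixed Standpoint Logic}\label{sec:logic}

\subsection{The Base Logics}

Our base logics allow constants but no other function symbols. Numbers are
written in binary, and ``exponential'' means $2^{\mathrm{poly}}$.

The \emph{counting logics} are \Ctwo{} and \SR. The former has two variables,
equality, counting quantifiers and predicates of arity at most two. The latter
is as in~\cite{GRS22}. Its sentences are Boolean combinations of axioms, and its
concept expressions count as formulas with one free variable.

The \emph{guarded logics} are \GN{} and \TG. Formulas of \GN{} are built from
atoms and equalities by $\wedge$, $\vee$, $\exists$ and $\alpha\wedge\neg\chi$,
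where the atom or equality $\alpha$ contains all free variables of $\chi$. In
\TG, negation is unrestricted, quantification over a formula with three or more
free variables needs a guard atom, and equalities between distinct variables are
forbidden~\cite[Definition~6]{KRS26}. Guarded sentences without equality can be
written in both logics with polynomial overhead.

We use the following known results.
\begin{description}
\item[(B1)] Satisfiability and finite satisfiability in \Ctwo{} are
\Exp{N}-complete~\cite{PH05}.
\item[(B2)] Both problems are \Exp{N2}-complete for \SR. From an \SR{} sentence
one can compute, in exponential time, a \Ctwo{} sentence such that a model of
either can be turned into a model of the other without changing the domain or
the interpretation of the original concept and individual
names~\cite{Kaz08,RKH08}.\footnote{For knowledge bases, this is the elimination
of role inclusions followed by the standard translation; only auxiliary symbols
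and non-simple roles are reinterpreted. For Boolean combinations, take the
disjunction over all satisfying truth assignments to the axioms, and express each
negated axiom by assertions, using fresh individuals as witnesses.}
\item[(B3)] Satisfiability is \Exp{2}-complete for \GN~\cite{BCS15} and
\Exp{N2}-complete for \TG~\cite{KRS26}. In both logics, every satisfiable
sentence has a model of doubly exponential size.\footnote{In \GN, constants can
be removed by quantifying them existentially and appending them to the arguments
of every relational atom, after making all guards relational.}
\end{description}
For bounded arity, the guarded fragment is in \Exp{}~\cite{Gra99} and \TG{} is
in \Exp{N}~\cite{KRS26}.

\subsection{Syntax and Semantics}

\begin{definition}
Let $\LL$ be a non-empty set of base logics, and let each standpoint symbol be
assigned a logic from $\LL$. An \emph{$L$-expression} is built from the symbols
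assigned to $L$ using $\cup$, $\cap$ and $\setminus$.

A \emph{modal atom} has the form $\Box_{\st e}\psi$, where for some $L\in\LL$,
$\st e$ is an $L$-expression and $\psi$ is an $L$-formula with at most one free
variable. Inside $\psi$, modal atoms of any logic may be used as unary
predicates (if they have a free variable) or as sentences (if they are closed).

A \emph{monodic $\LL$-sentence} is a Boolean combination of closed modal atoms.
It is \emph{sentential} if all modal atoms in it, at any depth, are closed.
\end{definition}

We write $\Diamond_{\st e}\psi$ for $\neg\Box_{\st e}\neg\psi$. The semantics is
that of~\cite{GRS22}, unchanged. A structure
$\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a
non-empty set $\Pi$ of \emph{precisifications}. The map $\sigma$ sends standpoint
symbols, and by extension expressions, to subsets of $\Pi$. The map $\gamma$
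sends each precisification to a first-order structure over $\Delta$, and these
structures agree on the constants. The formula $\Box_{\st e}\psi$ holds under a
variable assignment if $\psi$ holds under it in every $\pi\in\sigma(\st e)$. A
model is \emph{finite} if $\Delta$ and $\Pi$ are.

There is no universal standpoint $*$, since it would impose one formula on all
sources at once. If $\LL$ is a singleton this is no loss: replace $*$ by a fresh
non-empty standpoint, and intersect all expressions with it.

\subsection{Reduction to Cardinalities}

Fix a monodic $\LL$-sentence $\phi$ of length $n$, and let $U$ be the set of its
modal atoms with a free variable. A \emph{profile} is a set of members of $U$
and constants of $\phi$. It is \emph{named} if it contains a constant. For a set
$X$ of standpoint symbols, $X\models\st e$ means that $\st e$, read as a Boolean
formula, is true when exactly the symbols in $X$ are.

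\begin{definition}
A \emph{plan} for $\phi$ consists of
\begin{itemize}
\item a truth assignment $\beta$ to the closed modal atoms that makes $\phi$ true;
\item a non-empty set $T$ of profiles, with each constant in exactly one of them;
\item a \emph{label} for each \emph{demand}. The demands are the closed atoms
$\Box_{\st e}\psi$ that are false under $\beta$, and the pairs
$(t,\Box_{\st e}\psi)$ with $t\in T$ and $\Box_{\st e}\psi\in U\setminus t$. The
label is a set $X$ of standpoint symbols of $\phi$ that have the same logic as
$\st e$, such that $X\models\st e$.
\end{itemize}
\end{definition}

We treat the members of $U$ as unary predicates, and add a fresh unary predicate
$P_t$ for each $t\in T$. Let $\psi^\beta$ be $\psi$ with its outermost modal
atoms replaced by these predicates or by their $\beta$-values. The \emph{local
sentence} of a demand with label $X$ is the conjunction of
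\begin{itemize}
\item $\chi^\beta$, for each closed $\Box_{\st f}\chi$ that is true under $\beta$
and has $X\models\st f$;
\item $\forall x(\mu(x)\to\chi^\beta(x))$, for each $\mu=\Box_{\st f}\chi\in U$
with $X\models\st f$;
\item $\neg\psi^\beta$ if the demand is $\Box_{\st e}\psi$, and
$\exists x(P_t(x)\wedge\neg\psi^\beta(x))$ if it is $(t,\Box_{\st e}\psi)$.
\end{itemize}
An expression is false when all its symbols are false. Hence only one logic
contributes, and the local sentence is a sentence of that logic, of length
polynomial in $n$. A plan has at most exponentially many local sentences.

A \emph{census} is a vector $v\in(\{1,2,\dots\}\cup\{\omega\})^T$ with $v_t=1$ for
all named $t$. Censuses are ordered componentwise. Let $p:\Delta\to T$ be a map
with $|p^{-1}(t)|=v_t$ for all $t$. A structure over $\Delta$ \emph{conforms} to
$p$ if it interprets $P_t$ as $p^{-1}(t)$, each $\mu\in U$ as
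$\{\delta\mid\mu\in p(\delta)\}$, and each constant $c$ of $\phi$ as the $\delta$
with $c\in p(\delta)$. A local sentence \emph{admits} $v$ if it has a model
conforming to such a $p$. The choice of $p$ does not matter.

\begin{lemma}\label{lem:plan}
The sentence $\phi$ is (finitely) satisfiable iff, for some plan, there is a
(finite) census admitted by all local sentences.
\end{lemma}

\begin{proof}
Standpoint structures are two-sorted first-order structures, so a satisfiable
$\phi$ has a model with a countable domain. The truth of a modal atom does not
depend on the precisification. We can therefore read off $\beta$, the profile
$p(\delta)$ of each element, and the set $T$ of profiles that occur. For each
demand, choose $\pi\in\sigma(\st e)$ in which $\psi$ fails, at an element of
profile $t$ if the demand has one. Let the label consist of the symbols $\st s$
of the appropriate logic with $\pi\in\sigma(\st s)$. The expansion of
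$\gamma(\pi)$ that conforms to $p$ satisfies the local sentence.

Conversely, fix $p$ and a conforming model of each local sentence. We close
these models under permutations, as in~\cite{GR25}. For each demand and each
permutation $f$ of $\Delta$ with $p\circ f=p$, create a precisification that
carries the $f$-image of the demand's model. It belongs to $\sigma(\st s)$ iff
$\st s$ is in the demand's label. To ensure $\Pi\neq\emptyset$, add one
conforming structure that belongs to no standpoint.

We claim that each closed modal atom has its $\beta$-value, and that $\mu\in U$
holds at $\delta$ iff $\mu\in p(\delta)$. By induction on nesting depth, the
argument $\psi$ of the atom agrees with $\psi^\beta$ in all precisifications. If
the atom is meant to be true, the first two kinds of conjuncts make it so. If it
is meant to be false, the model of its demand refutes it; for $\mu\in U$, we use
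a permutation that moves the counterexample to $\delta$. Hence $\phi$ holds.
Both constructions preserve finiteness. \qed
\end{proof}

Let $\mathrm{Conf}$ be the sentence stating that the $P_t$ are non-empty and
partition the domain, that $P_t$ implies $\mu$ for $\mu\in t$ and $\neg\mu$ for
$\mu\in U\setminus t$, and that $\forall x(P_t(x)\leftrightarrow x=c)$ for
$c\in t$. Its countable models are exactly the conforming structures. It can be
written in \Ctwo, \GN{} and \TG{} with length polynomial in $n$ and $|T|$.

\section{Deciding Mixed Satisfiability}\label{sec:upper}

We now study which censuses the two kinds of logics admit. Throughout, we work
with a fixed plan.

\subsection{Censuses of Guarded Sentences}

\begin{lemma}\label{lem:up}
If a local sentence in \GN{} or \TG{} admits $v$, then it admits every census
$v'\geq v$.
\end{lemma}

\begin{proof}
Let $\A$ be a conforming model with census $v$. Take a set $\Delta'$ with census
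$v'$ and a profile-preserving surjection $h:\Delta'\to\Delta$. Named elements
have one preimage, which fixes the constants of the new structure $\A'$.

For \TG, let $R^{\A'}=h^{-1}(R^{\A})$. Then $h$ preserves and reflects all atoms
that \TG{} allows, and hence all its formulas.

For \GN, a \emph{section} is a map $g$ with $h\circ g=\mathrm{id}$. Let $R^{\A'}$
consist of all $g(\bar a)$ with $\bar a\in R^{\A}$ and $g$ a section. We show by
simultaneous induction that
\begin{enumerate}
\item[(a)] $\A'\models\chi(\bar b)$ implies $\A\models\chi(h\bar b)$, and
\item[(b)] $\A\models\chi(\bar a)$ implies $\A'\models\chi(g\bar a)$ for every
section $g$.
\end{enumerate}
Since $h$ and all sections are homomorphisms, only $\alpha\wedge\neg\chi$ needs
an argument. For (a), a tuple $\bar b$ satisfying $\alpha$ equals $g(h\bar b)$
for some section $g$. So $\A\models\chi(h\bar b)$ would give
$\A'\models\chi(\bar b)$ by (b). For (b), $\A'\models\chi(g\bar a)$ would give
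$\A\models\chi(\bar a)$ by (a).

In both cases, unary predicates are pulled back along $h$, so $\A'$ conforms.
\qed
\end{proof}

It thus suffices to test upper bounds on a census. Naming the bounded elements
by constants would cost one exponential too many, so we store them as bit tuples.

\begin{lemma}\label{lem:bounds}
Let $\theta$ be a local sentence in $L\in\{\GN,\TG\}$, and let $v$ be a census.
In time polynomial in $n$, $|T|$ and the bit length of $v$, one can compute an
$L$-sentence $\theta_v$ that is satisfiable iff $\theta$ admits some census
$u\leq v$. If so, $u$ can be chosen finite, with entries at most doubly
exponential in the length of $\theta_v$.
\end{lemma}

\begin{proof}
Choose $\ell$ and disjoint intervals $I_t\subseteq[0,2^\ell)$ with $|I_t|=v_t$
for all finite $v_t$, where $\ell$ is linear in the bit length of $v$. Let
$\mathbf 0,\mathbf 1$ be fresh constants. Relativise the quantifiers of
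$\theta\wedge\mathrm{Conf}$ to a fresh predicate $D$. Then replace each variable
$x$ by a tuple $\bar x=(x_0,\dots,x_\ell)$, multiply all arities by $\ell+1$, and
read equalities componentwise. Replace each constant $c\in t$ by the tuple
consisting of $\mathbf 0$ and the bits of the only number in $I_t$. Add conjuncts
saying that $\mathbf 0\neq\mathbf 1$, that $D$ is non-empty and contains these
tuples, and that
\begin{align*}
&\forall\bar x\big(D(\bar x)\to\textstyle\bigwedge_{j\geq1}
 (x_j=\mathbf 0\vee x_j=\mathbf 1)\big),\\
&\forall\bar x\big(P_t(\bar x)\to x_0=\mathbf 0\wedge
 \text{``$x_1\dots x_\ell\in I_t$''}\big)\qquad\text{for finite $v_t$.}
\end{align*}
Membership in an interval is a Boolean formula of size $O(\ell)$ over the atoms
$x_j=\mathbf 1$.

A model of the result induces a model of $\theta\wedge\mathrm{Conf}$ on the set
$D$, with $|P_t|\leq v_t$ for finite $v_t$. Conversely, take a model with census
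$u\leq v$ and add two new elements $\mathbf 0,\mathbf 1$. For finite $v_t$, code
the elements of $P_t$ injectively by $\mathbf 0$ followed by the bits of a number
in $I_t$. Code every other element $\delta$ by
$(\delta,\mathbf 0,\dots,\mathbf 0)$.

It remains to stay within $L$. Relational guards remain guards. In \GN, we first
replace equality guards by $D(x)$, after identifying the two variables if the
guard is $x=y$. In \TG, quantification over a formula with at most two free
variables now needs a guard. We use a fresh predicate $V(\bar x,\bar y)$, and
force it to contain $D\times D$ by the \TG{} sentences
\[
\forall x_0y_0\;V(x_0,\mathbf 0,\dots,\mathbf 0,y_0,\mathbf 0,\dots,\mathbf 0)
\qquad\text{and}\qquad
\forall\bar z\,\big(V(\bar z)\to V(\bar z[j\mapsto\mathbf 1])\big),
\]
where $j$ ranges over the $2\ell$ bit positions. These hold when $V$ is the full
relation. The last claim of the lemma follows from (B3). \qed
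\end{proof}

\subsection{Censuses of Counting Sentences}

The next lemma says that \Ctwo{} cannot impose caps beyond a doubly exponential
threshold. Crucially, the threshold stays doubly exponential when exponentially
many sentences share a domain.

\begin{lemma}\label{lem:pump}
From $W$ and $m$ one can compute a number $B$, with
$\log B\leq\mathrm{poly}(W,2^m)$, that has the following property. Let
$\A_1,\dots,\A_W$ be models of constant-free \Ctwo{} sentences
$\theta_1,\dots,\theta_W$ of length at most $m$, over one countable domain
$\Delta$. Then there is $S\subseteq\Delta$ with $|\Delta\setminus S|\leq B$ such
that, for every $k\in\mathbb N$, the $\A_w$ extend to models $\A_w'$ of the
$\theta_w$ over one countable domain $\Delta\uplus N$, where
\begin{itemize}
\item each $d\in N$ has an \emph{origin} in $S$, independent of $w$, and
satisfies the same unary predicates as its origin in every $\A'_w$;
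\item each element of $S$ is the origin of at least $k$ elements of $N$;
\item $N$ is finite if $\Delta$ is.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: recording witnesses.} Rewrite $\exists$ and $\forall$ using
counting quantifiers. Up to exchanging variables, each quantified subformula of
$\theta_w$ has the form $\exists^{\bowtie j}y\,\chi(x,y)$ with
${\bowtie}\in\{\leq,=,\geq\}$. Call $b\neq a$ a \emph{witness} of $a$ if
$\chi(a,b)$ holds. Restrict $\A_w$ to the signature of $\theta_w$ and expand it by
\begin{itemize}
\item a unary predicate for each subformula with at most one free variable;
\item for each quantified subformula, a unary predicate that \emph{marks} the
elements with at most $j$ witnesses;
\item a binary predicate $F$ that, for each quantified subformula, links every
element to $j+1$ of its witnesses, or to all of them if it is marked.
\end{itemize}
Each element has at most $C=2^{O(m)}$ $F$-successors. There are at most
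$K=2^{O(m)}$ atomic 1-types and 2-types, where 2-types describe pairs of
distinct elements.

Consider an extension of $\A_w$ in which each element has an origin in $\Delta$
of the same 1-type, old elements being their own origins. Suppose that
\begin{enumerate}
\item[(a)] every 2-type of the extension is realised in $\A_w$, and
\item[(b)] every element has as many $F$-successors of each 2-type as its origin
has in $\A_w$.
\end{enumerate}
We claim that each subformula with at most one free variable still agrees with
its predicate, so that $\theta_w$ holds. Consider
$\exists^{\bowtie j}y\,\chi$ at an element $d$. By induction, the 2-type
determines whether $b$ is a witness of $d$, and the 1-type determines
$\chi(d,d)$. If $d$ is unmarked, it has more than $j$ witnesses by (b), as does
its origin. If $d$ is marked, all its witnesses are $F$-successors by (a), so by
(b) it has exactly as many as its origin. This proves the claim.

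\smallskip\noindent
\emph{Step 2: rare elements.} An element is \emph{rare} in $\A_w$ if its 1-type
has fewer than $4C+2$ realisations. A 2-type is \emph{silent} if $F$ holds in
neither direction. Any two non-rare 1-types, equal or not, are joined by a
silent 2-type realised in $\A_w$. Indeed, take disjoint sets of $2C+1$
realisations of each. Of the $(2C+1)^2$ pairs between them, at most $2C(2C+1)$
are not silent.

Let $E$ contain, for all $w$, the rare elements of $\A_w$ and their
$F$-successors in $\A_w$. Then $|E|\leq B_0:=WK(4C+2)(C+1)$. We set
\[B:=B_0\,(2WKC+1)^{WK}.\]

\smallskip\noindent
\emph{Step 3: attaching copies.} A \emph{$w$-port} of $a$ is a pair $(a,b)$ for
which $F$ holds in both directions in $\A_w$. Its \emph{type} $\tau$ is the
2-type of $(a,b)$, and $\tau^-$ denotes that of $(b,a)$. Let
$S\subseteq\Delta\setminus E$, and let $N$ be a set of new elements with origins
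in $S$. Each new element receives a copy of the ports of its origin. A
\emph{$w$-wiring} is a perfect matching of the $w$-ports of $N$ that pairs types
$\tau$ with $\tau^-$, joins no element to itself, and joins any two elements at
most once.

Given a $w$-wiring, we extend $\A_w$ as follows. Let $d\in N$ have origin $a$,
and give it the 1-type of $a$.
\begin{itemize}
\item If a port of $d$ of type $\tau$ is matched to a port of $d'$, then $(d,d')$
gets the type $\tau$. All other pairs in $N$ get a silent type.
\item If $b\in\Delta$, $b\neq a$ and $F(b,a)$ fails, then $(d,b)$ gets the type
of $(a,b)$.
\item For every other $b\in\Delta$, the pair $(d,b)$ gets a silent type. This is
possible: $b=a$ or $F(b,a)$, and $a\notin E$, so neither $a$ nor $b$ is rare.
\end{itemize}
Old elements gain no $F$-successors. The $F$-successors of $d$ are its matched
partners, together with those $F$-successors of $a$ that do not link back to $a$.
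So (a) and (b) hold. It remains to find $S$, $N$ and wirings for all $w$.

\smallskip\noindent
\emph{Step 4: infinite $\Delta$.} Start with $S=\Delta\setminus E$. While there
are $w$ and $\tau$ such that $S$ has a $w$-port of type $\tau$ but none of type
$\tau^-$, delete from $S$ all elements with a $w$-port of type $\tau$. Each
deleted element is an $F$-successor, in $\A_w$, of an element already outside
$S$. So one round multiplies $|\Delta\setminus S|$ by at most $C+1$. Each pair
$(w,\tau)$ is used at most once, and thus finally $|\Delta\setminus S|\leq B$.

Let $N=S\times\mathbb N$, and list its $w$-ports in order type $\omega$. On
reaching an unmatched port of type $\tau$, match it to a port of type $\tau^-$
of a different element that has no matched $w$-port yet. Such an element exists,
because some element of $S$ has a port of that type, and it has infinitely many
copies. The result is a $w$-wiring.

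\smallskip\noindent
\emph{Step 5: finite $\Delta$.} Assign to $a\in\Delta$ the integer vector whose
$(w,\tau)$-entry is the number of its $w$-ports of type $\tau$ minus the number
of type $\tau^-$. These vectors have dimension $q\leq WK$ and maximum norm at
most $C$, and they sum to zero. By the Steinitz lemma~\cite{GS80}, any zero-sum
family of such vectors can be ordered so that all partial sums have norm at most
$qC$. If the family has more than $(2qC+1)^q$ members, two partial sums
coincide, and it splits into two smaller zero-sum families. Hence $\Delta$ can
be partitioned into zero-sum blocks of size at most $(2qC+1)^q$. Let $S$ be the
union of the blocks that avoid $E$. Then $|\Delta\setminus S|\leq B$.

In $S\times\{0,1\}$, the $w$-ports of types $\tau$ and $\tau^-$ are equally
many, and their number is even. So they can be paired, also when $\tau=\tau^-$.
Orient the pairs and number them $1,\dots,J_w$. Choose $M$ greater than $k$ and
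all $2J_w$, and let $N=S\times\{0,1\}\times\mathbb Z_M$. If pair $j$ leads from a
port of $z$ to a port of $z'$, match the corresponding ports of $(z,i)$ and
$(z',i+j)$ for all $i\in\mathbb Z_M$. The numbers $\pm1,\dots,\pm J_w$ are
distinct and non-zero modulo $M$, so this is a $w$-wiring. \qed
\end{proof}

\subsection{The Decision Procedure}

Translate the local sentences of the counting logics into \Ctwo, using (B2) where
necessary. Rename their symbols apart, except for the $P_t$, the members of $U$
and the constants of $\phi$. Let $\kappa$ be the conjunction of the results with
$\mathrm{Conf}$. It has exponential length, and the censuses of its countable
models are exactly those admitted by all counting local sentences.

We apply Lemma~\ref{lem:pump} to the individual translated sentences, with
constants replaced by predicates that are axiomatised to be singletons. We add
one more sentence, saying that $P_t$ is a singleton for every named $t$. Here
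$W$ is exponential in $n$, and $m$ is polynomial if $\SR\notin\LL$ and
exponential otherwise. So $\log B$ is exponential in the first case and doubly
exponential in the second.

\begin{lemma}\label{lem:test}
The sentence $\phi$ is (finitely) satisfiable iff there are a plan and a census
$v$ with entries in $\{1,\dots,B,\omega\}$ such that
\begin{enumerate}
\item[\rm(i)] $\kappa\wedge\bigwedge_{t\in T}\exists^{\geq\min(v_t,B+1)}x\,P_t(x)$
is (finitely) satisfiable, and
\item[\rm(ii)] $\theta_v$ is satisfiable for every guarded local sentence $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi$ is (finitely) satisfiable, take the census from Lemma~\ref{lem:plan}
and replace its entries above $B$ by $\omega$. Both conditions hold.

Conversely, by (ii) and Lemma~\ref{lem:bounds}, each guarded local sentence
admits a finite census below $v$. Let $k$ bound all entries of these censuses.
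Take a countable (finite) model for (i) and extend it by Lemma~\ref{lem:pump},
giving each new element the profile of its origin. Named profiles remain
singletons, so we obtain a (finite) census $u$ admitted by all counting local
sentences. If $v_t$ is finite, then $u_t\geq v_t$. If $v_t=\omega$, then $P_t$ had
more than $B$ elements and therefore meets $S$, so $u_t\geq k$. By
Lemma~\ref{lem:up}, all guarded local sentences admit $u$ as well, and
Lemma~\ref{lem:plan} applies. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k=3$ if $\SR\in\LL$ and $k=2$ otherwise. The following bounds hold for both
satisfiability and finite satisfiability.
\begin{enumerate}
\item For monodic $\LL$-sentences, the problem is in \Exp{N$(k{+}1)$}. It is in
\Exp{$(k{+}1)$} if $\TG\notin\LL$, and in \Exp{N2} if $\LL$ contains no guarded
logic.
\item For sentential $\LL$-sentences, the problem is in \Exp{N2}.
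\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\lambda$ be a $(k-1)$-fold exponential bound on $\log B$ and on the size
of a plan. Lemma~\ref{lem:test} has $2^{\mathrm{poly}(\lambda)}$ candidates, and
each requires $\mathrm{poly}(\lambda)$ tests on sentences of length
$\mathrm{poly}(\lambda)$. By (B1) and (B3), each test takes time
$2^{2^{\mathrm{poly}(\lambda)}}$, deterministically for \Ctwo{} and \GN{} and
nondeterministically for \TG. This is $(k+1)$-fold exponential in $n$. Without
guarded logics, it suffices to guess a plan and test $\kappa$, using (B1).

(2) Now $U=\emptyset$. Hence $|T|\leq n+1$, at most one profile is unnamed, and
the censuses are linearly ordered. For the largest census $v$, the sentences
$\theta_v$ have polynomial length. By Lemmas~\ref{lem:up} and~\ref{lem:bounds},
the set of censuses admitted by all guarded local sentences is either empty or
of the form $\{u'\mid u'\geq u\}$, where $u$ has doubly exponential entries.
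Guess a plan, such a census $u$, and models of the guarded local sentences with
census $u$, and verify these models. Then test the (finite) satisfiability of
$\kappa\wedge\bigwedge_t\exists^{\geq u_t}x\,P_t(x)$, which has exponential
length. \qed
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

In this section, $n\geq2$ is a parameter given in unary. We let $N_0=n$ and
$N_{i+1}=2^{N_i}$, and write $\oplus$ for exclusive or. An element is
\emph{isolated} if it occurs in no relation.

\subsection{Capping Concepts with Ontologies}

\begin{lemma}\label{lem:caps}
For $k\in\{2,3\}$, one can compute in polynomial time a knowledge base $\kappa_k$
with concept names $A_0,\dots,A_k$ such that
\begin{enumerate}
\item[\rm(a)] every model satisfies $|A_i|\leq N_i$ for all $i\leq k$;
\item[\rm(b)] there is a finite model in which the $A_i$ are disjoint and
$|A_i|=N_i$, and it remains a model when isolated elements are added.
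\end{enumerate}
Here $\kappa_3$ is in \SR, and $\kappa_2$ is in $\mathcal{ALCOIN}$ and hence
expressible in \Ctwo.
\end{lemma}

\begin{proof}
We treat each $A_i$ separately, over its own vocabulary. For $A_0$, take
$A_0\sqsubseteq\{o_1\}\sqcup\dots\sqcup\{o_n\}$. For $i\geq1$, we state
$\top\sqsubseteq{\leq}2\,r^-.\top$ and force each element of $A_i$ to start an
$r$-path of a fixed length to an individual $o$. Going backwards from $o$, the
number of elements at most doubles in each step. For $A_1$, it suffices to state
$A_1\sqsubseteq\exists r.\cdots\exists r.\{o\}$ with $n$ restrictions.

For $A_2$ and $A_3$, concept names $X_1,\dots,X_n$ encode a \emph{position}, which
increases modulo $2^n$ along $r$. With
$X_j':=X_j\oplus(X_1\sqcap\dots\sqcap X_{j-1})$, this is expressed by
\begin{equation}\label{eq:pos}
X_j'\sqsubseteq\forall r.X_j,\qquad
\neg X_j'\sqsubseteq\forall r.\neg X_j\qquad(1\leq j\leq n).
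\end{equation}
Let $\p{First}$ and $\p{Last}$ abbreviate the positions $0$ and $2^n-1$. For
$A_2$, we add $A_2\sqsubseteq\p{Live}\sqcap\p{First}$ and
\begin{equation}\label{eq:live}
\p{Live}\sqcap\neg\p{Last}\sqsubseteq\exists r.\p{Live},\qquad
\p{Live}\sqcap\p{Last}\sqsubseteq\exists r.\{o\}.
\end{equation}
The paths have length $2^n=N_1$, so $|A_2|\leq N_2$.

For $A_3$, we use Kazakov's counter~\cite{Kaz08}. The role inclusions
$r\sqsubseteq r_0$ and $r_j\circ r_j\sqsubseteq r_{j+1}$ for $j<n$ make $r_n$
contain all pairs at $r$-distance $2^n$. Each block of $2^n$ consecutive elements
stores a number in $Y$, with carry bits in $K$. With
$\p{End}:=\p{Last}\sqcap K\sqcap Y$, we add to~\eqref{eq:pos}:
{\small
\begin{align*}
A_3&\sqsubseteq\p{Live}\sqcap\p{First}\sqcap\p{Zero}&
\p{Live}\sqcap\p{First}&\sqsubseteq K\\
\p{Zero}&\sqsubseteq\neg Y&
\p{Zero}\sqcap\neg\p{Last}&\sqsubseteq\forall r.\p{Zero}\\
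\neg\p{Last}\sqcap K\sqcap Y&\sqsubseteq\forall r.K&
\neg\p{Last}\sqcap\neg(K\sqcap Y)&\sqsubseteq\forall r.\neg K\\
Y\oplus K&\sqsubseteq\forall r_n.Y&
\neg(Y\oplus K)&\sqsubseteq\forall r_n.\neg Y\\
\p{Live}\sqcap\neg\p{End}&\sqsubseteq\exists r.\p{Live}&
\p{Live}\sqcap\p{End}&\sqsubseteq\{o\}\\
\neg\p{Last}&\sqsubseteq{\leq}1\,r^-.\top
\end{align*}}%
Along a path of $\p{Live}$ elements starting in $A_3$, the blocks store
$0,1,2,\dots$ in turn. The path reaches $\p{End}$, and hence $o$, at the end of the
block storing $N_2-1$. Going backwards, the number of elements can double only
at the $N_2$ block ends. So $|A_3|\leq N_3$.

For (b) and $i\geq1$, take the tree with root $o$ that branches in two wherever
the count above allows doubling. Direct $r$ towards the root, label each level
like the corresponding path element, and let $A_i$ be the set of leaves. For
$i=3$, let $r_j$ be the $2^j$-th power of $r$. Isolated elements satisfy all
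axioms, so the disjoint union of these trees and $n$ elements for $A_0$ is the
required model. \qed
\end{proof}

\subsection{Turning Caps into Addresses}

A \emph{guarded rule} is a universally closed implication whose body is a
conjunction of atoms, one of which contains all variables of the body. Its head
is $\bot$ or an existentially quantified conjunction of atoms. We also allow an
empty body. All our rules have at most four variables, contain neither equality
nor constants, and belong to the guarded fragment.

For each $i\leq k$, we use predicates $A_i$, $\p{succ}_i$, $\p{zero}_i$ and
$\p{nz}_i$. Level $i$ is \emph{exact} in a structure if $A_i$ consists of $N_i$
distinct elements $a_0,\dots,a_{N_i-1}$ such that $\p{succ}_i$ is their cyclic
successor relation, $\p{zero}_i=\{a_0\}$, and $\p{nz}_i$ contains all the others.

An exact level can be quantified over without a guard, by a device taken
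from~\cite{LM24}. For a binary predicate $R$, the \emph{scanning rules} use a
fresh ternary predicate $G$ and a fresh 4-ary predicate $[R,i]$:
\begin{align*}
R(x,y)&\to\exists p\,\big(G(x,y,p)\wedge A_i(p)\big),\\
G(x,y,p)&\to\exists q\,\big([R,i](x,y,p,q)\wedge\p{succ}_i(p,q)\wedge G(x,y,q)\big).
\end{align*}
If level $i$ is exact, these rules force $[R,i]\supseteq R\times\p{succ}_i$. They
are satisfied by $G=R\times A_i$ and $[R,i]=R\times\p{succ}_i$. Whenever we use
$[R,i]$, we include its scanning rules, and we omit its arguments $(x,y,p,q)$.

\begin{lemma}\label{lem:ladder}
One can compute in polynomial time a conjunction $\rho_k$ of guarded rules such
that
\begin{enumerate}
\item[\rm(a)] in every model with $|A_i|\leq N_i$ for all $i\leq k$, all levels
are exact;
\item[\rm(b)] there is a finite model in which the $A_i$ are disjoint, all levels
are exact, and $\p{nz}_i=A_i\setminus\p{zero}_i$.
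\end{enumerate}
\end{lemma}

\begin{proof}
For every level, we state
\begin{gather*}
\exists x\,\p{zero}_i(x),\qquad\p{zero}_i(x)\to A_i(x),\\
A_i(x)\to\exists y\,\p{succ}_i(x,y),\qquad\p{succ}_i(x,y)\to A_i(x)\wedge A_i(y).
\end{gather*}
Level $0$ uses unary predicates $L_0,\dots,L_{n-1}$, declared pairwise disjoint,
and the rules $\p{zero}_0(x)\to L_0(x)$,
$\ \p{succ}_0(x,y)\wedge L_j(x)\to L_{j+1\bmod n}(y)$, and
$L_j(x)\to\p{nz}_0(x)$ for $j\neq0$. We say that the elements of $L_j$
\emph{carry} $j$.

Level $i+1$ uses fresh binary predicates $\p{bit}_b$ and $\p{car}_c$ for
$b,c\in\{0,1\}$. With $H:=[\p{succ}_{i+1},i]$, its rules are
\begin{align*}
H\wedge\p{zero}_{i+1}(x)&\to\p{bit}_0(x,p),\\
H\wedge\p{zero}_i(p)&\to\p{car}_1(x,p),\\
H\wedge\p{bit}_b(x,p)\wedge\p{car}_c(x,p)&\to\p{bit}_{b\oplus c}(y,p),\\
H\wedge\p{bit}_b(x,p)\wedge\p{car}_c(x,p)\wedge\p{nz}_i(q)&\to\p{car}_{b\cdot c}(x,q),\\
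\p{bit}_1(x,p)&\to\p{nz}_{i+1}(x),\\
\p{bit}_0(x,p)\wedge\p{bit}_1(x,p)&\to\bot.
\end{align*}
Suppose level $i$ is exact. We say that $x$ \emph{carries} $j<N_{i+1}$ if, for
each $l<N_i$, we have $\p{bit}_b(x,a_l)$ where $b$ is bit $l$ of $j$.

We prove (a) by induction on the level $i$. The rules ensure that no element
carries two numbers, that elements of $\p{zero}_i$ carry $0$, and that a
$\p{succ}_i$-successor of an element carrying $j$ carries $j+1\bmod N_i$. A
$\p{succ}_i$-path from an element of $\p{zero}_i$ therefore visits $N_i$ distinct
elements of $A_i$. As $|A_i|\leq N_i$, there are no others. So carrying is a
bijection between $A_i$ and $\{0,\dots,N_i-1\}$, and level $i$ is exact.

For (b), let $A_i$ be a copy of $\{0,\dots,N_i-1\}$, and let $\p{bit}_b$ and
$\p{car}_c$ describe the bits and carries that arise when adding one. \qed
\end{proof}

\subsection{Hardness for Monodic Sentences}

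We reduce from two standard problems. First, \Exp{$(k{+}1)$} coincides with
alternating $k$-fold exponential space~\cite{CKS81}. Second, let a domino system,
the parameter $n$, and a word $w$ of at most $n$ tiles be given. For each $j\geq1$,
it is \Exp{N$j$}-hard to decide whether the torus of side $N_j$ has a tiling whose
first row begins with $w$~\cite[Section~6.1]{BGG97}.

\begin{theorem}\label{thm:lower}
Let $L=\Ctwo$ and $k=2$, or $L=\SR$ and $k=3$. Satisfiability of monodic sentences
is \Exp{$(k{+}1)$}-hard for $\{L,\GN\}$ and \Exp{N$(k{+}1)$}-hard for $\{L,\TG\}$.
The reductions produce sentences with at most four variables and predicates of
arity at most four. If satisfiable, they have a finite model with two
precisifications. For $\{L,\GN\}$, the guarded standpoint uses only guarded rules.
\end{theorem}

\begin{proof}
Let $\st c$ be a standpoint of $L$, and $\st g$ one of the guarded logic. For a
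sentence $\xi$ to be chosen below, let
\[
\phi_\xi:=\Diamond_{\st c}\,\kappa_k\ \wedge\ \Diamond_{\st g}\Big(\rho_k\wedge\xi\wedge
\bigwedge_{i\leq k}\forall x\big(A_i(x)\to\Box_{\st c}A_i(x)\big)\Big).
\]
In a model of $\phi_\xi$, the precisification witnessing the second conjunct has
$|A_i|\leq N_i$ by Lemma~\ref{lem:caps}. By Lemma~\ref{lem:ladder}, it is a model
of $\xi$ with exact levels.

Conversely, suppose that the model from Lemma~\ref{lem:ladder}(b) can be enlarged
to a finite model of $\rho_k\wedge\xi$ with the same sets $A_i$. Our sentences
$\rho_k\wedge\xi$ will be preserved under adding isolated elements. Pad this
model and the one from Lemma~\ref{lem:caps}(b) to equal size, and identify their
domains so that the $A_i$ agree. Taking one as the only precisification of
$\st g$ and the other as that of $\st c$ gives a model of $\phi_\xi$.

\smallskip\noindent
\emph{Alternating machines.} Fix an alternating machine that works in $k$-fold
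exponential space. We may assume that all its computations halt, and that each
non-halting configuration has exactly two successors. A halting configuration
counts as its own successor. Given an input, choose $n$ polynomial in its length
and greater than it, such that the head stays within $N_k$ cells.

A configuration is a word of length $N_k$ whose letters are tape symbols or pairs
$(s,a)$ of a state and a tape symbol. There are functions $f_1,f_2$ such that
$f_j$ computes each letter of the $j$-th successor from the three cyclically
consecutive letters centred at that position. Let $w_0\dots w_n$ be the beginning
of the initial configuration; $w_n$ and all later letters are blank. With
$H_j:=[R_j,k]$, the sentence $\xi$ consists of $\exists x(I(x)\wedge\p{Cf}(x))$
and the following rules, for $j\in\{1,2\}$, $l\leq n$, and all letters:
\begin{align*}
\p{Cf}(x)&\to\exists y\,(R_j(x,y)\wedge\p{Cf}(y)),\\
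\p{zero}_k(p)&\to\p{Pos}_0(p),\\
\p{succ}_k(p,q)\wedge\p{Pos}_l(p)\wedge\p{nz}_k(q)&\to\p{Pos}_{\min(l+1,n)}(q),\\
H_1\wedge I(x)\wedge\p{Pos}_l(p)&\to T_{w_l}(x,p),\\
H_j\wedge T_a(x,p)\wedge T_b(x,q)&\to T'_{a,b}(x,q),\\
H_j\wedge T'_{a,b}(x,p)\wedge T_c(x,q)&\to T_{f_j(a,b,c)}(y,p),\\
T_{(s,a)}(x,p)&\to Q_s(x),\\
R_j(x,y)\wedge\p{Rej}(y)&\to\p{Rej}_j(x),\\
Q_s(x)&\to\p{Rej}(x)&&\text{($s$ rejecting),}\\
Q_s(x)\wedge\p{Rej}_j(x)&\to\p{Rej}(x)&&\text{($s$ universal),}\\
Q_s(x)\wedge\p{Rej}_1(x)\wedge\p{Rej}_2(x)&\to\p{Rej}(x)&&\text{($s$ existential),}\\
I(x)\wedge\p{Rej}(x)&\to\bot.
\end{align*}
In a model with exact levels, say that $x\in\p{Cf}$ \emph{holds} a configuration
if $T_b(x,a_l)$ whenever $b$ is its letter at position $l$. Elements of
$I\cap\p{Cf}$ hold the initial configuration. If $x$ holds a configuration, then
its $R_j$-successors in $\p{Cf}$ hold the $j$-th successor. By induction on the
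height of the computation tree, every element holding a reachable non-accepting
configuration is in $\p{Rej}$. So the input is accepted.

Conversely, if the input is accepted, add one element for each reachable
configuration. Give all predicates their intended meaning, with $\p{Rej}$ the set
of non-accepting configurations. This is a finite model of $\rho_k\wedge\xi$.

\smallskip\noindent
\emph{Tilings.} Let $M=N_{k+1}$. We use a predicate $D_d$ for each tile $d$, and
call an element a \emph{cell} if it satisfies one of them. Let
$\xi_{\mathrm{grid}}$ be the guarded sentence stating that
\begin{itemize}
\item each cell has exactly one tile, and has an $R_1$-successor and an
$R_2$-successor that are cells;
\item cells joined by $R_1$ match horizontally, and cells joined by $R_2$ match
vertically;
\item $\exists x\,I_0(x)$, each $I_l$ implies the tile $w_l$, and
$I_l(x)\wedge R_1(x,y)\to I_{l+1}(y)$ for $l+1<|w|$.
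\end{itemize}
Binary predicates $X_1,X_2$ give each element two coordinates in $\mathbb Z_M$,
whose bits are indexed by $A_k$. For $j\in\{1,2\}$, we add the universal closure
of $[R_j,k]\to\mathrm{step}_j$, where $\mathrm{step}_j$ is the conjunction of
\begin{align*}
&\p{zero}_k(p)\to K_j(x,p),\\
&\neg\p{zero}_k(q)\to\big(K_j(x,q)\leftrightarrow(K_j(x,p)\wedge X_j(x,p))\big),\\
&X_j(y,p)\leftrightarrow\big(X_j(x,p)\oplus K_j(x,p)\big),\\
&X_{3-j}(y,p)\leftrightarrow X_{3-j}(x,p).
\end{align*}
If level $k$ is exact, $R_j$ increments coordinate $j$ and preserves the other
one. Hence every pair of coordinates is taken by some cell. The last conjunct of
$\xi$ is the only unguarded one, and it belongs to \TG:
\begin{multline*}
\forall xy\Big(\bigvee_{d\neq d'}\big(D_d(x)\wedge D_{d'}(y)\big)\to\\
\exists p\big(\p{diff}(x,y,p)\wedge A_k(p)\wedge
\bigvee_{j=1,2}(X_j(x,p)\oplus X_j(y,p))\big)\Big).
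\end{multline*}
It says that cells with equal coordinates have equal tiles. A model with exact
levels thus defines a tiling of the torus of side $M$. After a shift, its first
row begins with $w$. Conversely, a tiling yields a finite model with one new
element per torus position. \qed
\end{proof}

\subsection{Hardness for Sentential Sentences}

Without alignments, the sources still share the size of the domain. This
provides one cap.

\begin{theorem}\label{thm:sent}
Satisfiability and finite satisfiability of sentential $\{\Ctwo,\GN\}$-sentences
are \Exp{N2}-hard.
\end{theorem}

\begin{proof}
We reduce from tiling the torus of side $M=N_2$. Let $h=2^{n+1}$, so that
$M^2=2^h$. Let $\kappa'$ consist of \eqref{eq:pos} and \eqref{eq:live} for
positions with $n+1$ bits, together with
\[
\top\sqsubseteq\p{Live}\sqcup\{o\},\qquad
\top\sqsubseteq{\leq}2\,r^-.\top,\qquad\{o\}\sqsubseteq{\leq}1\,r^-.\top.
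\]
At most $2^{h-1-j}$ elements of $\p{Live}$ have position $j$. So every model has at
most $2^h$ elements. A full binary tree with $h$ levels, attached below $o$, is a
model with exactly $2^h$ elements.

On the guarded side, we reuse $\xi_{\mathrm{grid}}$ and $\mathrm{step}_j$, but
index the bits by $n$-tuples $\bar p,\bar q$ over two constants
$\mathbf 0,\mathbf 1$. We state $\p{One}(\mathbf 1)$ and $\neg\p{One}(\mathbf 0)$.
Then ``$\bar p=0$'' and ``$\bar q=\bar p+1\bmod2^n$'' are quantifier-free formulas
over $\p{One}$, of polynomial length. They take the place of $\p{zero}_k$ and
$\p{succ}_k$. The sentences
\[
R_j(x,y)\to H_j(x,y,\mathbf 0,\dots,\mathbf 0),\qquad
H_j(x,y,\bar z)\to H_j(x,y,\bar z[l\mapsto\mathbf 1])\quad(1\leq l\leq 2n)
\]
supply a guard for every $R_j$-edge and all
$\bar p,\bar q\in\{\mathbf 0,\mathbf 1\}^n$. We add
$H_j(x,y,\bar p,\bar q)\wedge\text{``$\bar q=\bar p+1\bmod 2^n$''}\to\mathrm{step}_j$.
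Let $\xi'$ be the resulting guarded sentence, and consider
$\Diamond_{\st c}\kappa'\wedge\Diamond_{\st g}\xi'$.

In a model, the cells take all $M^2$ pairs of coordinates, and there are at most
$M^2$ elements. So each pair is taken exactly once, and the cells define a tiling.
Conversely, a tiling gives a model of $\xi'$ with exactly $M^2$ elements, in which
any two cells serve as $\mathbf 0$ and $\mathbf 1$. We combine it with the tree
model of $\kappa'$ on the same domain. \qed
\end{proof}

Every other mixture of two or more logics contains \SR{} or \TG, each of which is
\Exp{N2}-hard by itself. Together with Theorem~\ref{thm:upper}, we obtain the
classification.

\begin{corollary}\label{cor:main}
The following hold for both satisfiability and finite satisfiability.
\begin{enumerate}
\item If $|\LL|\geq2$, the sentential problem is \Exp{N2}-complete.
\item If $\LL$ contains a counting logic and a guarded logic, the monodic problem
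is complete for the class given in Table~\ref{tab:main}.
\item For $\LL=\{\Ctwo,\SR\}$, the monodic problem is \Exp{N2}-complete.
\end{enumerate}
\end{corollary}

The deterministic and nondeterministic time hierarchy theorems~\cite{SFM78} turn
item~2 into an unconditional limit on the translation approach
of~\cite{GRS22,GR25}.

\begin{corollary}
If $\LL$ contains a counting logic and a guarded logic, then there is no
polynomial-time satisfiability-preserving translation of monodic $\LL$-sentences
into any member of $\LL$. If $\LL$ contains \SR{} and \TG, there is not even an
exponential-time one.
\end{corollary}

\section{Example in the Water Monitoring Domain}\label{sec:example}

We can now explain the inference in Example~\ref{ex:water} in terms of censuses.
Add to (W1)--(W4) the assumption that, conceivably for $\st H$, some station is
uncertified. The only modal atom with a free variable is
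$\mu=\Box_{\st R}\p{Station}(x)$. A local sentence of the regulator allows at most
two elements whose profile contains $\mu$. The local sentence for the uncertified
station $s_1$ needs at least three: $s_1$ is checked by some $s_2$, which is checked
by some $s_3$, and $s_3\neq s_1$ because $s_3$ is certified. No census is admitted by
both. If the agency may run three things, the inference fails, since $s_2$ can
check $s_3$ as well.

It is natural to ask whether roles could be aligned too, as in
$\forall xy(R(x,y)\to\Box_{\st c}R(x,y))$. This makes every mixture of a counting
and a guarded logic undecidable, by Gr\"adel's argument~\cite{Gra99}. Let a
precisification of $\st c$ declare $R_1$ and $R_2$ functional, and align both roles.
In $\st g$, require that a cell exists and that each cell $x$ satisfies
\[
\exists yzz'\big(\p{Sq}(x,y,z,z')\wedge R_1(x,y)\wedge R_2(x,z)\wedge
R_2(y,z')\wedge R_1(z,z')\big)
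\]
with cells $y$ and $z$. Then $R_1$ and $R_2$ are commuting functions on the cells,
and matching conditions encode the tiling problem for $\mathbb N\times\mathbb N$.
So the bound of one free variable cannot be relaxed in general.

\section{Related Work}

The results closest to ours in standpoint logic are the complexity-preserving
translations for a single base logic~\cite{GRS22,GR25}. Likewise, the monodic
guarded fragment over $\mathbf{S5}_n$ remains \Exp{2}-complete~\cite{AHKMW25}.
Lemma~\ref{lem:plan} adapts the quasimodel method~\cite{WZ01} and the
permutational closure of~\cite{GR25}.

Reducing a combination of theories to cardinalities goes back to the
Nelson--Oppen method~\cite{NO79}. Decidability is not preserved in general, even
over disjoint signatures~\cite{BGNRZ06}. Areces and Fontaine~\cite{AF11} show that
several guarded fragments can be combined with other theories over disjoint
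signatures, which essentially gives decidability of the sentential case for those
fragments. Wies, Piskac and Kuncak~\cite{WPK09} combine logics that share unary
predicates, \Ctwo{} among them, by reducing each to Presburger constraints.
Fusions~\cite{BLSW02} and $\mathcal E$-connections~\cite{KLWZ04} offer general
transfer theorems for decidability. Amarilli and Benedikt~\cite{AB15} let
existential rules and description logics share roles, at the price of restricting
the rules. To our knowledge, none of the bounds in Table~\ref{tab:main} was known,
even for a conjunction of two sentences that share only unary predicates.

On the technical side, we owe most to Lutz and Mani\`ere~\cite{LM24}, who prove
that the guarded fragment with circumscription is \textsc{Tower}-complete. There,
minimisation removes duplicates and guarded rules iterate exponentiation.
Lemma~\ref{lem:ladder} follows this idea, with caps in place of minimisation.
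Their bound on the cardinalities of minimal guarded models could be combined
with~\cite{WPK09} to decide conjunctions of guarded and \Ctwo{} sentences that
share unary predicates, but it is non-elementary. Lemma~\ref{lem:pump} shows that
only the first few floors of that tower matter here. Its proof uses
Pratt-Hartmann's notions of invertible and silent types~\cite{PH05}. Trees that
funnel into a nominal occur in lower bounds for query entailment~\cite{GKL11}.
Indexing bits by tuples of constants is a standard device for guarded
logics~\cite{Gra99,KRS26}.

\section{Conclusions and Future Work}

Monodic standpoints make it possible to reason jointly over counting and guarded
sources, whose plain union is undecidable. The price is determined by the largest
cardinality that the counting source can enforce as a cap: doubly exponential for
\Ctwo{} and triply exponential for \SR. Four concept inclusions between an
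OWL~2~DL ontology and guarded rules with four variables already make reasoning
\Exp{4}-complete. Three such inclusions between \Ctwo{} and four-variable \TG, both
in \Exp{N}, make it \Exp{N3}-complete.

One case remains open. For monodic $\{\GN,\TG\}$-sentences, we have shown
membership in \Exp{N3}, while the inherited lower bound is \Exp{N2}. We expect the
latter to be the true complexity, since neither logic can cap a concept except by
listing constants. It would also be useful to find syntactic conditions on
alignments that keep caps away from guarded sources, and thereby restore a
polynomial translation.

\end{document}
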